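\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=0.92in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Tor}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title[A torus proof of the task-information--state frontier]
{Why Can No Coordinate Be Saved?\\
A Torus Proof of the Exact Task-Information--State Frontier}
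\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An encoder may know only which of $K$ groups contains the linear task that will be requested later. Katende showed that the least number of continuous coordinates it must keep is
\[
p^*(K)=\min_{|\Pcal|\le K}\ \max_{C\in\Pcal}\rank(T_C),
\]
where $\Pcal$ runs over partitions of the tasks and $T_C$ is the joint operator of the group $C$. His lower bound rests on the Borsuk--Ulam theorem. We give a complete proof, about one page long, from the Stone--Weierstrass theorem and the Fourier expansion of smooth functions. An encoder that saved one coordinate could be iterated to inject the $(p+1)$-torus into $\R^p$. Logarithms of approximate characters would then produce a determinant that vanishes identically and has mean one.

No antipodal, fixed-point or covering theorem is used, and the decoders may be arbitrary. The same determinant identity also gives the frontier at positive tolerance with its original constants.
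\end{abstract}

\maketitle

\section{Problem and topological content}

A linear encoder cannot reproduce a linear map from fewer coordinates than the rank of that map. The main theorem of Katende \cite[Theorem~2.2]{Katende2026} needs this fact for all continuous encoders, and obtains it from the Borsuk--Ulam theorem. The rest of that proof is linear algebra and bookkeeping. A simpler proof therefore has to simplify the imported step.

We use the model of \cite{Katende2026}. The tasks are linear maps
\[
T_u:\R^n\to\R^{r_u},\qquad u\in\Ucal=\{1,\dots,m\},
\]
and the state $x$ ranges over the closed Euclidean unit ball $\B_2^n$. An advice map $a:\Ucal\to\{1,\dots,K\}$ divides the tasks into cells, its nonempty fibres. Each cell $C$ has a continuous encoder $\phi_C:\B_2^n\to\R^p$, and each task has a decoder $\psi_u:\R^p\to\R^{r_u}$. Recovery is exact if
\[
\psi_u(\phi_C(x))=T_ux\qquad\text{for all cells }C,\ u\in C,\ x\in\B_2^n.
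\]
We write $p^*(K)$ for the smallest $p$ at which this can be arranged, $p_b^*$ for the same quantity with $2^b$ symbols, and $b^*(p)$ for the smallest number of bits $b$ that suffices in dimension $p$. The joint operator of a cell is $T_Cx=(T_ux)_{u\in C}$. Our lower bounds allow arbitrary decoders and our constructions are linear, so it does not matter whether decoders are required to be continuous.

For $m=1$ and $T_1=\id$, the theorem says that $\B_2^n$ has no continuous injection into $\R^p$ when $p<n$. This is Brouwer's invariance of dimension \cite{Brouwer1911}. Every proof of the frontier must establish it, and quoting invariance of domain in place of Borsuk--Ulam would only move the difficulty.

The contribution is a short direct proof of that step. We transfer the question from the ball to the torus $\Tor^d=(\R/2\pi\Z)^d$, where there is no boundary to control and the obstruction is visible term by term in a Fourier expansion. Beyond calculus and linear algebra, two textbook facts are used.
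\begin{itemize}
\item \emph{Stone--Weierstrass.} If finitely many real continuous functions separate the points of a compact space, then the real (complex) polynomials in them are uniformly dense in the real (complex) continuous functions. In particular, trigonometric polynomials are dense on $\Tor^d$.
\item \emph{Fourier expansion.} A smooth function on $\Tor^d$ is the sum of its Fourier series, and the coefficients decay faster than any power of the frequency.
\end{itemize}

\section{Exact and approximate frontiers from one identity}

We begin with a classical identity, which on the torus needs only the multilinearity of the determinant. Here $Dv$ is the matrix with rows $\nabla v_1,\dots,\nabla v_d$, and $e_1,\dots,e_d$ are the rows of the identity matrix $I$.

\begin{lemma}[Mean Jacobian]\label{lem:mean}
For every smooth $v:\Tor^d\to\Cx^d$, the function $\det(I+Dv)$ has mean $1$.
\end{lemma}

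\begin{proof}
Row $j$ of $I+Dv(\theta)$ is the absolutely convergent sum
\[
e_j+\sum_{k\in\Z^d} i\,\widehat v_j(k)\,e^{ik\cdot\theta}\,k .
\]
Expand the determinant by choosing one summand in each row. Choosing $e_j$ in every row gives $1$. Any other choice takes frequencies $k^{(j)}$ in a nonempty set $J$ of rows, and gives a constant multiple of
\[
\exp\Bigl(i\sum_{j\in J}k^{(j)}\cdot\theta\Bigr)\det M,
\]
where row $j$ of $M$ is $k^{(j)}$ for $j\in J$ and $e_j$ otherwise. If $\sum_{j\in J}k^{(j)}\ne0$, the exponential has mean zero. If $\sum_{j\in J}k^{(j)}=0$, the rows of $M$ are dependent and $\det M=0$.
\end{proof}

\begin{lemma}[No coordinate can be saved]\label{lem:save}
There is no continuous injection $\B_2^{p+1}\to\R^p$.
\end{lemma}

\begin{proof}
Suppose there is one. Then $p\ge1$; put $d=p+1$ and $Q=[-1,1]$. Restricting to a small cube and rescaling gives a continuous injection $Q^{p+1}\to Q^p$. Applying it to the first $p+1$ coordinates and keeping the others injects $Q^{N+1}$ into $Q^N$ for every $N\ge p$. By composition, $Q^{2d}$ injects into $Q^p$. Since $\theta\mapsto(\cos\theta_j,\sin\theta_j)_{j\le d}$ injects $\Tor^d$ into $Q^{2d}$, we obtain a continuous injection $f:\Tor^d\to\R^p$.

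The coordinates of $f$ separate points. By Stone--Weierstrass there are complex polynomials $P_1,\dots,P_d$ in $p$ variables with
\[
\max_{\theta\in\Tor^d}\bigl|e^{-i\theta_j}P_j(f(\theta))-1\bigr|<1,\qquad j=1,\dots,d.
\]
Polynomials are uniformly continuous on bounded sets, so these inequalities persist when $f$ is replaced by a sufficiently close trigonometric polynomial $g:\Tor^d\to\R^p$. The principal logarithm is holomorphic on $|z-1|<1$, so
\[
v_j(\theta):=-i\log\bigl(e^{-i\theta_j}P_j(g(\theta))\bigr)
\]
is a smooth function on $\Tor^d$. By the chain rule,
\[
e_j+\nabla v_j=\sum_{\ell=1}^{p}\frac{(\partial_\ell P_j)(g)}{i\,P_j(g)}\,\nabla g_\ell .
\]
At each point, the $p+1$ rows of $I+Dv$ thus lie in the complex span of $p$ vectors. Hence $\det(I+Dv)\equiv0$, contradicting Lemma~\ref{lem:mean}.
\end{proof}

\begin{theorem}[Exact frontier; {\cite[Theorem~2.2]{Katende2026}}]\label{thm:exact}
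For $1\le K\le m$,
\begin{equation}\label{eq:frontier}
\boxed{
p^*(K)=\min_{\substack{\Pcal\text{ partition of }\Ucal\\|\Pcal|\le K}}\ \max_{C\in\Pcal}\rank(T_C),}
\end{equation}
and $p_b^*=p^*(\min\{2^b,m\})$. If $\kappa(p)$ is the least number of cells in a partition of $\Ucal$ all of whose cells satisfy $\rank(T_C)\le p$, then
\begin{equation}\label{eq:dual}
\boxed{b^*(p)=\lceil\log_2\kappa(p)\rceil,}
\end{equation}
both sides being infinite when there is no such partition.
\end{theorem}

\begin{proof}
Fix a cell $C$ and let $W=(\ker T_C)^\perp$, a space of dimension $\rank(T_C)$. Under exact recovery, $\phi_C(x)=\phi_C(x')$ implies $T_Cx=T_Cx'$. So $\phi_C$ is injective on the unit ball of $W$, and Lemma~\ref{lem:save} gives $p\ge\dim W$. Conversely, if $p\ge\dim W$, store the coordinates of the orthogonal projection of $x$ onto $W$, followed by zeros. Each $T_u$ with $u\in C$ vanishes on $\ker T_C$ and is therefore a linear function of what is stored.

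The cells of an advice map can form any partition with at most $K$ parts. Hence $K$ symbols and $p$ coordinates suffice if and only if $\kappa(p)\le K$. Minimizing over $p$ gives \eqref{eq:frontier}, and minimizing over $b$ with $K=2^b$ gives \eqref{eq:dual}. The formula for $p_b^*$ holds because no partition has more than $m$ cells.
\end{proof}

This completes the proof of the main theorem. In \cite{Katende2026}, Borsuk--Ulam also supplies the lower bound at positive tolerance. The rest of this section shows that Lemma~\ref{lem:mean} can replace it there too, with no loss in the constants. All norms are Euclidean, and periodic means $2\pi$-periodic in each variable.

\begin{lemma}[Error caused by a missing coordinate]\label{lem:error}
Let $d=p+1$, let $\phi:\B_2^d\to\R^p$ be continuous, and let $\psi:\R^p\to\R^d$ be arbitrary. Then $\sup_{x\in\B_2^d}\norm{\psi(\phi(x))-x}\ge1$.
\end{lemma}

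\begin{proof}
Suppose the supremum is less than $1-2\delta$ for some $\delta>0$. We first make the code smooth. For $y\in Y:=\phi(\B_2^d)$, the compact set
\[
Z_y=\phi\bigl(\{x\in\B_2^d:\norm{\psi(y)-x}\ge1-2\delta\}\bigr)
\]
does not contain $y$. Cover $Y$ by finitely many of the sets $Y\setminus Z_{y_\nu}$, take a subordinate continuous partition of unity $(\lambda_\nu)$, and put $\Psi=\sum_\nu\lambda_\nu\psi(y_\nu)$. Then $\Psi(\phi(x))$ is a convex combination of points at distance less than $1-2\delta$ from $x$. Approximate first $\Psi$ and then $\phi$ by polynomial maps. The composite $G:\R^d\to\R^d$ factors smoothly through $\R^p$, so for close enough approximations
\[
\norm{G(x)-x}<1-2\delta\ \text{ on }\B_2^d,\qquad \det DG\equiv0.
\]

Choose a smooth $\chi:\R^d\to[0,1]$, supported in the open unit ball and equal to $1$ for $\norm x\le1-\delta$. Let $w$ be the periodic extension of $\chi\cdot(G-\id)$ from $[-\pi,\pi]^d$, and put $h=\id+w$. Since $\norm w<1-2\delta$, the inequality $\norm{h(x)}<\delta$ forces $\norm x<1-\delta$, and then $h=G$ near $x$. By periodicity, $\det Dh(x)=0$ whenever $h(x)$ lies in the open $\delta$-neighbourhood $\Omega$ of $2\pi\Z^d$.

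Let $s$ be a primitive of a smooth periodic real function on $\R$ that has mean $1$ and vanishes at distance at least $\delta/\sqrt d$ from $2\pi\Z$. Put $S(y)=(s(y_1),\dots,s(y_d))$. Then $S-\id$ is periodic, and $\det DS(y)=\prod_j s'(y_j)$ vanishes outside $\Omega$. Consequently
\[
\det D(S\circ h)(x)=\det DS(h(x))\,\det Dh(x)=0\qquad\text{for all }x.
\]
But $S\circ h-\id=(S-\id)\circ h+w$ is smooth and periodic, which contradicts Lemma~\ref{lem:mean}.
\end{proof}

The error of a code on a cell $C$ is $\sup_{x\in\B_2^n}\max_{u\in C}\norm{T_ux-\psi_u(\phi_C(x))}$. Let $E_p^{\max}(C)$ be its infimum over codes with $p$ coordinates. Let $p^*_{K,\eps}$ be the smallest $p$ for which $K$ symbols allow error at most $\eps$ on every cell. Singular values are listed in decreasing order and extended by zeros, and $r_\tau(L)$ counts those of $L$ that exceed $\tau$.

\begin{theorem}[Approximate frontier; \cite{Katende2026}]\label{thm:approx}
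Every cell satisfies
\begin{equation}\label{eq:sandwich}
|C|^{-1/2}\sigma_{p+1}(T_C)\le E_p^{\max}(C)\le\sigma_{p+1}(T_C),
\end{equation}
and for every $\eps\ge0$,
\begin{equation}\label{eq:approx}
\boxed{
\min_{|\Pcal|\le K}\max_{C\in\Pcal}r_{\sqrt{|C|}\,\eps}(T_C)
\ \le\ p^*_{K,\eps}\ \le\
\min_{|\Pcal|\le K}\max_{C\in\Pcal}r_{\eps}(T_C).}
\end{equation}
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_{p+1}(T_C)$. Storing the coordinates of $x$ along the first $\min\{p,n\}$ right singular vectors gives error at most $\sigma$. For the lower bound assume $\sigma>0$, and let $V:\R^{p+1}\to\R^n$ be a linear isometry onto the span of the first $p+1$ right singular vectors. Then $T_CV$ has a linear left inverse $A$ of operator norm $1/\sigma$. Given a code of error $\eta$, put $\psi=(\psi_u)_{u\in C}$ and apply Lemma~\ref{lem:error} to $\phi_C\circ V$ and $A\circ\psi$:
\[
1\le\sup_{\norm z\le1}\norm{A\bigl(\psi(\phi_C(Vz))-T_CVz\bigr)}\le\frac{\sqrt{|C|}\,\eta}{\sigma}.
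\]
This proves \eqref{eq:sandwich}. Now $\sigma\le\tau$ is equivalent to $r_\tau(T_C)\le p$. Error at most $\eps$ on $C$ therefore requires $r_{\sqrt{|C|}\,\eps}(T_C)\le p$, and is attained when $r_\eps(T_C)\le p$. Taking the worst cell and the best partition gives \eqref{eq:approx}.
\end{proof}

\section{Relation to existing proofs and novelty boundary}

The model and both theorems are due to Katende \cite{Katende2026}. His lower bound is the antipodal argument of DeVore, Howard and Micchelli \cite{DHM1989}. A later lower bound of the same kind for continuous memory states is deduced from invariance of domain \cite[Lemma~11]{Alvarez2026}. These deductions take only a few lines because the quoted theorem already contains Lemma~\ref{lem:save}. Table~\ref{tab:routes} compares the routes with the proofs of such inputs included.

\begin{table}[ht]
\centering
\caption{Complete routes to Lemma~\ref{lem:save}, and hence to Theorem~\ref{thm:exact}.}
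\label{tab:routes}
\small
\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
route & what must be proved first & remaining steps\\
\midrule
antipodal \cite{Katende2026}
& Borsuk--Ulam, for example by Sard's theorem, dimension reduction and Stokes' theorem \cite{Carbery2012}
& restriction to a sphere\\
\addlinespace
combinatorial \cite{Mueger2013}
& adjacency in a triangulated grid, the cubical Sperner lemma, and a limit argument showing that separators of opposite faces meet
& construction of $p+1$ separators with empty intersection in the $p$-cube\\
\addlinespace
fixed point \cite{Kulpa1998,Tao2014}
& a Jacobian identity with boundary values, the no-retraction theorem, and the smooth and continuous fixed-point theorems \cite{Krylov2025}
& polynomial approximation, a null-set lemma, a perturbation\\
\addlinespace
torus (here)
& Lemma~\ref{lem:mean}
& iteration, polynomial approximation, a logarithm\\
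\bottomrule
\end{tabularx}
\end{table}

The closest earlier argument, and the shortest complete one we know, is the third. It specializes Kulpa's proof of invariance of domain \cite{Kulpa1998}, as presented by Tao \cite{Tao2014}. One approximates the inverse of an injection $\phi:\B_2^{p+1}\to\R^p$ by a polynomial map $P$. The image of $P$ is a null set, so it misses some small $y$. Then $x\mapsto x-P(\phi(x))+y$ maps the ball to itself without a fixed point. The idea of approximating an inverse by polynomials comes from there.

The saving over that argument comes from removing the boundary. On the ball, the Jacobian identity is proved by Stokes' theorem \cite[Section~1]{Carbery2012}, or by the inverse function theorem and change of variables \cite{Krylov2025}. A retraction with the right boundary values must then be built, and it needs an omitted point. On the torus, the identity is the observation that vectors with sum zero are dependent, and it applies directly to the approximating functions. The retraction, the fixed-point theorem and the null-set lemma all drop out. The only added steps are the iteration and the logarithm in Lemma~\ref{lem:save}.

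Other ingredients are also classical. Lemma~\ref{lem:mean} says that the determinant is a null Lagrangian \cite{BCO1981}, and checking such identities frequency by frequency is familiar from the work of Murat and Tartar on compensated compactness \cite{Murat1978,Tartar1979}. In cohomological terms, it expresses the nonvanishing of the product of the $d$ coordinate classes of $\Tor^d$. The localization in Lemma~\ref{lem:error} is modelled on the integral formula for the mapping degree; compare Lax \cite{Lax1999}. What we claim is the route through Lemma~\ref{lem:save}: iterate the encoder until a torus fits, and then take logarithms of approximate characters. We do not know an earlier proof of invariance of dimension along these lines, although the literature on that theorem is too large to exclude one.

\section{Scope and conclusion}

The exact frontier is proved under the original hypotheses: any finite linear task family, any advice budget, and encoders that are merely continuous. The consequences drawn from it in \cite{Katende2026}, including the common-core bounds and the hardness of choosing a partition, therefore no longer depend on Borsuk--Ulam. By Theorem~\ref{thm:approx}, the same is true at positive tolerance.

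The argument does not produce an antipodal pair of states with the same code, as Borsuk--Ulam does. Neither frontier needs such a pair. Exact recovery is already ruled out by a single collision in the row space of a cell, and the mean of one determinant forces that collision.

\begin{thebibliography}{99}

\bibitem{BCO1981}
J.~M. Ball, J.~C. Currie and P.~J. Olver,
\emph{Null Lagrangians, weak continuity, and variational problems of arbitrary order},
J. Funct. Anal. \textbf{41} (1981), 135--174.

\bibitem{Brouwer1911}
L.~E.~J. Brouwer,
\emph{Beweis der Invarianz der Dimensionenzahl},
Math. Ann. \textbf{70} (1911), 161--165.

\bibitem{Carbery2012}
A.~Carbery,
\emph{The Brouwer fixed point theorem and the Borsuk--Ulam theorem},
arXiv:1205.4540 (2012).

\bibitem{DHM1989}
R.~A. DeVore, R.~Howard and C.~Micchelli,
\emph{Optimal nonlinear approximation},
Manuscripta Math. \textbf{63} (1989), 469--478.

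\bibitem{Alvarez2026}
R.~Jenkinson Alvarez,
\emph{Prediction is not a sufficient memory state},
arXiv:2610.13881 (2026).

\bibitem{Katende2026}
R.~Katende,
\emph{What must survive? Exact task-information--state frontiers under partial task revelation},
arXiv:2609.21523 (2026).

\bibitem{Krylov2025}
N.~V. Krylov,
\emph{On a new proof of the key step in the proof of Brouwer's fixed point theorem},
arXiv:2502.11311 (2025).

\bibitem{Kulpa1998}
W.~Kulpa,
\emph{Poincar\'e and domain invariance theorem},
Acta Univ. Carolin. Math. Phys. \textbf{39} (1998), 127--136.

\bibitem{Lax1999}
P.~D. Lax,
\emph{Change of variables in multiple integrals},
Amer. Math. Monthly \textbf{106} (1999), 497--501.

\bibitem{Mueger2013}
M.~M\"uger,
\emph{A remark on the invariance of dimension},
arXiv:1310.8090 (2013).

\bibitem{Murat1978}
F.~Murat,
\emph{Compacit\'e par compensation},
Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{5} (1978), 489--507.

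\bibitem{Tao2014}
T.~Tao,
\emph{Hilbert's Fifth Problem and Related Topics},
Grad. Stud. Math. 153, Amer. Math. Soc., 2014.

\bibitem{Tartar1979}
L.~Tartar,
\emph{Compensated compactness and applications to partial differential equations},
in Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol.~IV, Pitman, 1979, 136--212.

\end{thebibliography}

\end{document}
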